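# Stability Margins Implied by Linear Regret under Linear and Homogeneous State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regret bound is proved for a model, but the policy runs on a plant that differs from it. We ask how much model error the bound alone allows. We consider linear time-varying plants with bounded adversarial disturbances on all states, stage costs bounded below by a multiple of $\|x\|^2$, and a benchmark whose cost grows at most linearly. Let $\gamma^2$ be the normalized sum of the slopes of a linear regret bound and of the benchmark cost. Under linear state feedback, the undisturbed loop converges exponentially for every model error of size at most $\varepsilon\|x\|$, where $\varepsilon=(\gamma^{3/2}/\kappa+2\gamma)^{-1}$ and $\kappa=3^{3/4}\sqrt e$. The convergence need not be uniform in the initial time. Both the exponent $3/2$ and the constant $\kappa$ are optimal as $\gamma\to\infty$. Under positively homogeneous state feedback, the guaranteed margin has exact order $\gamma^{-9/4}$. For time-invariant loops the two orders are $\gamma^{-1}$ and $\gamma^{-3/2}$. None of the bounds depends on the state dimension.

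## 1. Introduction

Online control evaluates a policy by its regret, the excess of its accumulated cost over that of a benchmark chosen in hindsight. Regret bounds under adversarial disturbances are available for time-invariant plants (Agarwal et al., 2019), for time-varying plants (Gradu et al., 2020), and for costs revealed through predictions (Zhang et al., 2021). A control engineer also needs to know whether the loop is stable, and how wrong the model may be before stability is lost. Good performance does not always answer the second question, as Doyle (1978) showed for LQG regulators.

Several works address the first question. Karapetyan et al. (2022) prove that linear regret of a linear time-varying state feedback implies asymptotic stability. They assume stabilizability, quadratic bounds on the costs, invertible closed-loop matrices, and a condition excluding chaotic behavior. Nonhoff and Müller (2022) relate bounded regret to stability for nonlinear systems without noise. Ho (2026) shows, in scalar adaptive control, that slowly growing regret is compatible with unbounded peaks. Concerning model error, Liu and Seiler (2023) design time-invariant controllers whose regret bound holds over a prescribed set of plants. There, robustness is a design requirement.

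We ask what stability margin follows from a linear regret bound for the nominal model only. The usual answer would come from the small-gain theorem, or from stability radii of time-varying systems (Hinrichsen et al., 1989; Wirth and Hinrichsen, 1994; Braverman and Karabash, 2012). These tools need a finite induced gain or uniform exponential stability, and linear regret implies neither. Exponential decay that is not uniform can be destroyed by arbitrarily small perturbations (Perron, 1930). The central exponent of Vinograd (1957) describes the effect of linear perturbations in the limit of vanishing size. We know of no earlier result that gives a margin for time-varying loops from a time-averaged cost bound.

Let $\gamma^2$ be the normalized slope defined in (7). Assume that the costs are bounded below by a multiple of $\|x\|^2$ and that the benchmark cost grows at most linearly. For model errors bounded by $\varepsilon\|x_t\|$, we show the following.

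**(a)** For linear time-varying state feedback, the guaranteed margin is $(\kappa+o(1))\gamma^{-3/2}$ as $\gamma\to\infty$, with $\kappa=3^{3/4}\sqrt e\approx3.758$.

**(b)** For positively homogeneous time-varying state feedback, the guaranteed margin has exact order $\gamma^{-9/4}$.

**(c)** For time-invariant loops with homogeneous feedback, it has exact order $\gamma^{-3/2}$.

Together with the classical linear time-invariant case, this gives the following table. Time variation and nonlinearity each multiply the exponent by $3/2$.

| Guaranteed margin | Time-invariant loop | Time-varying loop |
|---|---|---|
| Linear feedback | $\Theta(\gamma^{-1})$ | $(\kappa+o(1))\gamma^{-3/2}$ |
| Homogeneous feedback | $\Theta(\gamma^{-3/2})$ | $\Theta(\gamma^{-9/4})$ |

The guarantees hold in every dimension and need neither invertibility nor the exclusion of chaos. The matching examples have one or two states, a time-invariant plant and a constant model error. Some restriction on the policy is necessary: we give a linear policy with growing memory that has linear regret and is destabilized by arbitrarily small errors. A numerical example illustrates (a).

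*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $\log^+a=(\log a)^+$. The *energy* of a sequence $x$ on a set of times $S$ is $\sum_{t\in S}\|x_t\|^2$.

## 2. Problem Setup

### 2.1 Preliminaries

Following Karapetyan et al. (2022), consider the plant

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,1,\dots,\tag{1}$$

with $x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $\|x_0\|\le X$ and $\|w_t\|\le W$, for given $X,W>0$. The cost is

$$J_T(x_0,\boldsymbol u;\boldsymbol w)=\sum_{t=0}^Tc_t(x_t,u_t).\tag{2}$$

**Benchmark Controller:** The benchmark knows $\boldsymbol w$ in advance and pays $J_T^\star(x_0;\boldsymbol w)=\inf_{\boldsymbol u}J_T(x_0,\boldsymbol u;\boldsymbol w)$. The regret $\mathcal R_T$ of a policy is its cost minus $J_T^\star$.

**Homogeneous Policies:** A state feedback $u_t=\mu_t(x_t)$ is *homogeneous* if each $\mu_t$ is bounded on the unit sphere and $\mu_t(\lambda x)=\lambda\mu_t(x)$ for all $\lambda\ge0$. This includes linear policies $\mu_t(x)=-K_tx$, and policies that choose their gain according to the direction of the state. The closed loop is

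$$x_{t+1}=f_t(x_t)+w_t,\qquad f_t(x)=A_tx+B_t\mu_t(x).\tag{3}$$

We call the loop *linear* if $f_t(x)=F_tx$, and *time-invariant* if $f_t$ does not depend on $t$.

**Definition 2.1** (Linear Regret). A policy has linear regret if there are $C_0,C_w\ge0$ such that, for all $x_0$ and $\boldsymbol w$ as above,

$$\mathcal R_T\le C_0+C_wT\qquad\text{for all }T\ge1.\tag{4}$$

Karapetyan et al. require (4) for a class of cost sequences. One sequence is enough here.

**Definition 2.2** (Stability Margin). An *$\varepsilon$-solution* from time $t_0$ is a sequence with

$$\|\xi_{t+1}-f_t(\xi_t)\|\le\varepsilon\|\xi_t\|,\qquad t\ge t_0.\tag{5}$$

The loop *tolerates* $\varepsilon$, with rate $\alpha>0$, if for each $t_0$ there is a constant $D$ such that all $\varepsilon$-solutions from $t_0$ satisfy

$$\|\xi_t\|\le De^{-\alpha(t-t_0)}\|\xi_{t_0}\|,\qquad t\ge t_0.\tag{6}$$

The *margin* of the loop is the supremum of the tolerated $\varepsilon$.

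All our upper bounds on margins exhibit unbounded solutions. The results are therefore unchanged if (6) is weakened to convergence or to boundedness.

**Assumption 2.3** (Costs and Benchmark).

i. There is $\underline M>0$ such that $c_t(x,u)\ge\underline M\|x\|^2$ for all $t,x,u$.

ii. There are $C_0^\star,C_w^\star\ge0$ such that $J_T^\star(0;\boldsymbol w)\le C_0^\star+C_w^\star T$ for all $T$ and all $\boldsymbol w$ bounded by $W$.

Part ii holds if the costs have a uniform quadratic upper bound and some bounded sequence of gains stabilizes (1) uniformly exponentially. This is how Karapetyan et al. use stabilizability.

We say that the loop (3) has *level* $\gamma>0$ if Assumption 2.3 and (4) hold with

$$\frac{C_w+C_w^\star}{\underline MW^2}\le\gamma^2.\tag{7}$$

The *guaranteed margin* of a class of loops is the infimum of the margins of its members of level $\gamma$, over all dimensions.

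Call a trajectory of (3) *admissible* if $x_0=0$ and $\|w_t\|\le1$ for all $t$. Finite trajectories are continued with $w_t=0$.

**Lemma 2.4.** If a homogeneous loop has level $\gamma$, then $\gamma\ge1$, and there is $E_0\ge0$ such that every admissible trajectory satisfies

$$\sum_{t=1}^T\|x_t\|^2\le E_T:=E_0+\gamma^2T\qquad\text{for all }T\ge1.\tag{8}$$

*Proof.* The cost of the policy equals $\mathcal R_T+J_T^\star$. Apply (4) and Assumption 2.3 to the trajectory $Wx$. This gives (8) with $E_0=(C_0+C_0^\star)/(\underline MW^2)$. A unit disturbance can make $\|x_t\|\ge1$ at every $t\ge1$, so $\gamma\ge1$. ∎

The guarantees below use only (8). An admissible trajectory can wait at the origin, so the shifted maps $f_{t+t_0}$ satisfy (8) with $E_0+\gamma^2t_0$ in place of $E_0$. We therefore take $t_0=0$ in all proofs.

### 2.2 Relation to Model Errors

Condition (5) covers the undisturbed plant with $A_t$ replaced by $A_t+\Delta_t$, where $\|\Delta_t\|\le\varepsilon$. If $\|\mu_t(x)\|\le\overline K\|x\|$, it also covers an error $\Delta'_t$ in $B_t$, provided that $\|\Delta_t\|+\overline K\|\Delta'_t\|\le\varepsilon$.

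It covers a neglected nonlinear term as well. Suppose that the term is bounded by $\varepsilon\|x\|$ on the ball $\|x\|\le\varrho$, and set it to zero outside. By (6), solutions with $\|\xi_{t_0}\|\le\varrho/D$ never leave the ball, and they converge exponentially. A positive margin thus justifies linearization whenever the remainder is $o(\|x\|)$ uniformly in time.

## 3. Main Results

All examples in this paper use the problem

$$x_{t+1}=u_t+w_t,\qquad c_t(x,u)=\|x\|^2,\qquad X=W=1.\tag{9}$$

The benchmark plays $u_t=-w_t$, so $C_w^\star=0$ and $\mathcal R_T=\sum_{t=1}^T\|x_t\|^2$. Here $\gamma^2$ is just a bound on the regret slope. We say that a constant matrix $\Delta$ *destabilizes* a policy if $x_{t+1}=\Delta x_t+u_t$ has an unbounded solution under that policy.

We begin with two obstacles to deducing a margin from regret.

**Example 3.1.** Take $n=1$ in (9). Let $u_t=2x_t$ when $4^j\le t<4^j+j$ for some $j\ge1$, and $u_t=0$ otherwise. Then $|x_{4^j+k}|\le2^{k+1}$ for $1\le k\le j$, and $|x_t|\le1$ at all other times. Summing gives $\mathcal R_T\le9T$.

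A unit impulse can be amplified by $2^j$. Hence every induced $\ell_p$ gain is infinite, and $D$ in (6) must depend on $t_0$. Moreover, a model error $\Delta=\varepsilon>0$ raises the amplification to $(2+\varepsilon)^j$, so the regret on the perturbed plant is superlinear. One can therefore neither apply the small-gain theorem nor infer stability of the perturbed loop from its having linear regret.

Next consider a linear policy with memory. It reconstructs past disturbances as $\hat w_k=x_{k+1}-u_k$. It plays $u_t=\sqrt j\,\hat w_{j^2}$ at $t=(j+1)^2-1$ for $j\ge1$, and $u_t=0$ otherwise. On (9) we have $x_{(j+1)^2}^2\le1+3j$, and $|x_t|\le1$ at other times, so $\mathcal R_T\le3T$. With $\Delta=\varepsilon>0$, $x_0=1$ and no disturbance, all states are positive and $\hat w_k=\varepsilon x_k$. Thus $x_{(j+1)^2}\ge\varepsilon\sqrt j\,x_{j^2}$, and every $\varepsilon>0$ destabilizes the policy.

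For state feedback, we let the adversary of the nominal problem imitate the model error. It follows a multiple of an $\varepsilon$-solution and uses its remaining budget to increase the multiple. For $\varepsilon=0$ this is a test input in the style of Perron (1930), and Karapetyan et al. also use a disturbance aligned with a free solution. The new difficulty is that imitation can exceed the budget once the amplitude passes $1/\varepsilon$.

Fix $\varepsilon>0$, $T\ge1$ and an $\varepsilon$-solution with $\xi_T\ne0$. A solution that reaches zero stays there, so $\xi_t\neq0$ for $t\le T$. Put $\hat\xi_t=\xi_t/\|\xi_t\|$ and $\rho_t=\|\xi_{t+1}\|/\|\xi_t\|$. Define $y_0=0$ and

$$\theta_t=\frac1{\max\{1,\varepsilon y_t\}},\qquad\eta_t=(1-\varepsilon y_t)^+,\qquad y_{t+1}=\rho_t\theta_ty_t+\eta_t.\tag{10}$$

The factor $\theta_t$ cuts the amplitude $y_t$ back to $1/\varepsilon$, and $\eta_t=1-\varepsilon\theta_ty_t$ is the remaining budget. We have $y_1=1$, and $y_t>0$ for $t\ge1$.

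**Lemma 3.2.** For a homogeneous loop of level $\gamma$, the following hold.

i. There are vectors $v_t$ with $\|v_t\|\le1$ such that

$$y_{t+1}\hat\xi_{t+1}=\theta_tf_t(y_t\hat\xi_t)+v_t,\qquad0\le t<T.\tag{11}$$

ii. For each $s\le T$, the following trajectory is admissible and has norm $y_s$ at time $s$:

$$x^{(s)}_t=\Big(\prod_{k=t}^{s-1}\theta_k\Big)y_t\hat\xi_t,\qquad0\le t\le s.\tag{12}$$

iii. The growth of $\xi$ satisfies

$$\log\frac{\|\xi_T\|}{\|\xi_1\|}\le1+\tfrac12\log E_T+\sum_{t=1}^T\Big(\log^+(\varepsilon y_t)-\frac{\eta_{t-1}}{y_t}\Big).\tag{13}$$

*Proof.* By (5) and homogeneity, $\rho_t\hat\xi_{t+1}=f_t(\hat\xi_t)+d_t$ with $\|d_t\|\le\varepsilon$. So (11) holds with $v_t=\theta_ty_td_t+\eta_t\hat\xi_{t+1}$, whose norm is at most $\varepsilon\theta_ty_t+\eta_t=1$.

Multiplying (11) by $\prod_{k=t+1}^{s-1}\theta_k\in(0,1]$ proves ii. In particular, $y_T^2\le E_T$.

For $1\le t<T$, (10) gives

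$$\rho_t=\frac{y_{t+1}}{y_t}\,\max\{1,\varepsilon y_t\}\Big(1-\frac{\eta_t}{y_{t+1}}\Big).$$

Take logarithms, use $\log(1-z)\le-z$, and sum over $t$. Since $y_1=1$, $\eta_0/y_1=1$ and $\log^+(\varepsilon y_T)\ge0$, we obtain (13). ∎

The ratio $\|\xi_1\|/\|\xi_0\|$ is at most $\varepsilon+\sup_{\|x\|=1}\|f_0(x)\|$. To prove (6), it therefore suffices to bound the right side of (13) by $c-\alpha T$, with $c$ independent of $\xi$ and $T$.

### 3.1 Linear Time-Varying Loops

Recall that $\kappa=3^{3/4}\sqrt e$.

**Theorem 3.3.** A linear loop of level $\gamma$ tolerates every $\varepsilon>0$ for which

$$\delta:=1-2\varepsilon\gamma-\big(\varepsilon\gamma^{3/2}/\kappa\big)^{4/3}>0,\tag{14}$$

with any rate $0<\alpha<\frac32(\varepsilon^2/e)^{1/3}\delta$. In particular, it tolerates

$$\varepsilon=\frac1{\gamma^{3/2}/\kappa+2\gamma}.$$

*Proof.* We first show that

$$\sum_{t=1}^Ty_t^2\le E_T,\tag{15}$$

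although $y_t\hat\xi_t$ need not be admissible. The idea is to realize the factors $\theta_t$ by random sign changes, as in the usual proof of the contraction principle.

Let $s_0,\dots,s_{T-1}$ be independent random signs with $\mathbb Es_t=\theta_t$. Define $z_0=0$ and $z_{t+1}=s_tF_tz_t+v_t$. As $s_t$ is independent of $z_t$, induction and (11) give $\mathbb Ez_t=y_t\hat\xi_t$. The sequence $x_t=s_0\cdots s_{t-1}z_t$ satisfies

$$x_{t+1}=F_tx_t+s_0\cdots s_t\,v_t,$$

so it is admissible for every realization. By Jensen's inequality, $y_t^2\le\mathbb E\|z_t\|^2=\mathbb E\|x_t\|^2$. Now (8) gives (15).

Put $\nu=\varepsilon^2/(2e)$ and $\beta=3(\nu/4)^{1/3}=\frac32(\varepsilon^2/e)^{1/3}$. We claim that

$$\log^+(\varepsilon y_t)-\frac{\eta_{t-1}}{y_t}\le\nu y_t^2-\beta+\beta\varepsilon(y_{t-1}+y_t).$$

If $\varepsilon y_t>1$, this follows from $\log z\le z^2/(2e)$ and $\beta\varepsilon y_t>\beta$. If $\varepsilon y_t\le1$, the $\log^+$ term vanishes, and the arithmetic-geometric mean inequality gives

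$$\frac{\eta_{t-1}}{2y_t}+\frac{\eta_{t-1}}{2y_t}+\nu y_t^2\ge\beta\eta_{t-1}^{2/3}\ge\beta\eta_{t-1}\ge\beta(1-\varepsilon y_{t-1}).$$

This proves the claim.

By (15) and the Cauchy-Schwarz inequality, the right side of (13) is at most

$$1+\tfrac12\log E_T+\nu E_T-\beta T+2\beta\varepsilon\sqrt{TE_T}.$$

This expression does not depend on $\xi$. Since $\nu\gamma^2/\beta=(\varepsilon\gamma^{3/2}/\kappa)^{4/3}$, it equals $-\beta\delta T+O(\log T)$. This proves the first statement.

For the particular value of $\varepsilon$, put $z=\varepsilon\gamma^{3/2}/\kappa\in(0,1)$. Then $2\varepsilon\gamma=1-z$, so $\delta=z-z^{4/3}>0$. ∎

A scalar periodic policy shows that neither the exponent nor the constant can be improved.

**Theorem 3.4.** For each $\gamma\ge2$, problem (9) with $n=1$ has a periodic linear policy of level $\gamma$ that is destabilized by a constant $\Delta_\gamma$, where $\gamma^{3/2}\Delta_\gamma\to\kappa$ as $\gamma\to\infty$. Hence the guaranteed margin of linear loops is $(\kappa+o(1))\gamma^{-3/2}$.

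*Proof.* Let $r=\gamma/\sqrt3>1$, $p=\lceil r/2\rceil$ and $q=r\sqrt{2p}$. Let $\bar x_0,\bar x_1,\dots$ repeat the pattern

$$1,\ \underbrace{r,\dots,r}_{p\text{ times}},\ q,$$

and take $u_t=F_tx_t$ with $F_t=(\bar x_{t+1}-1)/\bar x_t\ge0$. By induction, $|x_t|\le\bar x_t$ for all allowed initial states and disturbances. The regret slope is therefore at most

$$\frac{1+pr^2+q^2}{p+2}\le3r^2=\gamma^2.$$

The last gain of each period is zero. The others are positive, with product

$$\Pi=(q-1)(1-1/r)^p.$$

With $\Delta_\gamma=1/\Pi$, the product of the numbers $F_t+\Delta_\gamma$ over a period exceeds $\Delta_\gamma\Pi=1$. So $\Delta_\gamma$ destabilizes the policy. Finally, $\Pi\sim r^{3/2}e^{-1/2}=\gamma^{3/2}/\kappa$. ∎

**Remark 3.1.** The exponent $3/2$ does not depend on large gains. Consider a period made of $2j$ gains equal to $2$, then $4^j$ gains equal to $1$, then $j$ gains equal to $2$, and one zero. In the three nonzero stages, $|x_t|+1$ grows to at most $2\cdot4^j$, $3\cdot4^j$ and $3\cdot8^j$. The energy per period is $O(64^j)$, so the level is $O(4^j)$. The error $\Delta=8^{-j}$ destabilizes this policy.

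### 3.2 Homogeneous Time-Varying Loops

The proof of (15) uses superposition. Without it, the adversary can still combine two attacks if it returns to the origin between them. The next lemma accounts for the time this takes. Its covering argument is the one used for the Hardy-Littlewood maximal inequality on the line.

We will use the following consequence of Jensen's inequality, valid for positive $z_1,\dots,z_k$:

$$\sum_{i=1}^k\frac1{z_i}\ge k^{3/2}\Big(\sum_{i=1}^kz_i^2\Big)^{-1/2}.\tag{16}$$

Given an integer $L\ge1$, split $\{1,\dots,T\}$ into consecutive *blocks* of $L$ times. The last block may be shorter. Call a block *heavy* if some admissible trajectory has energy greater than $L^3$ on it. Different blocks may use different trajectories.

**Lemma 3.5.** For a homogeneous loop of level $\gamma$, at most $24E_T/L^3$ blocks are heavy.

*Proof.* Let $x$ be admissible, with disturbance $w$. Suppose that $\lambda_t\in[0,1]$ and $|\lambda_t-\lambda_{t-1}|\,\|x_t\|\le1$. Then $\tilde x_t=\frac12\lambda_tx_t$ is admissible, because

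$$\tilde x_t-f_{t-1}(\tilde x_{t-1})=\tfrac12\lambda_{t-1}w_{t-1}+\tfrac12(\lambda_t-\lambda_{t-1})x_t.$$

Consider a block of length $L$ on which $x$ has energy at most $L^3$. Either $x$ vanishes at some time in the block, or (16) gives $\sum1/\|x_t\|\ge1$ over the block. In both cases $\lambda$ can pass from $0$ just before the block to $1$ at its last time. It can equally pass from $1$ to $0$.

Now take a heavy block, and a trajectory $x$ that makes it heavy. Extend the block to a maximal run of consecutive blocks on each of which $x$ has energy greater than $L^3$. Let $k$ be the number of blocks in the run. Let $I$ consist of the run and its two neighboring blocks, where these exist. Then $I$ has $|I|\le3k$ blocks.

Set $\lambda=1$ on the run. If there is a left neighbor, raise $\lambda$ across it from the earlier value $0$. Otherwise set $\lambda_0=1$. If $I$ contains $T$, keep $\lambda=1$ until $T$. Otherwise lower it to $0$ across the right neighbor, and keep it there.

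The resulting admissible trajectory on $\{0,\dots,T\}$ vanishes outside $I$. It also vanishes at the last time of $I$, unless that time is $T$. Its energy is at least $kL^3/4\ge|I|L^3/12$.

Trajectories of this kind with disjoint intervals can be concatenated into one admissible trajectory. By (8), any disjoint family of such intervals has at most $12E_T/L^3$ blocks in total.

Choose a minimal family of these intervals that covers all heavy blocks, and order it by left endpoints. Members two places apart are disjoint, since otherwise the member between them would be redundant. The odd-numbered members thus form a disjoint family, and so do the even-numbered ones. The bound follows. ∎

**Theorem 3.6.** A homogeneous loop of level $\gamma$ tolerates $\varepsilon=\gamma^{-9/4}/512$, with rate $1/(256\gamma)$.

*Proof.* We estimate the two parts of the sum in (13), at first for any $\varepsilon\le\gamma^{-3/2}/46$.

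For $q\ge1$, let $N(q)$ be the number of times $1\le t\le T$ with $y_t>q$. Take $L=\lfloor q^{2/3}\rfloor\ge q^{2/3}/2$. By Lemma 3.2.ii, each such time lies in a heavy block. Lemma 3.5 gives $N(q)\le24E_T/L^2\le96E_Tq^{-4/3}$. Hence

$$\sum_{t=1}^T\log^+(\varepsilon y_t)=\int_{1/\varepsilon}^\infty N(q)\frac{dq}q\le72\,\varepsilon^{4/3}E_T.\tag{17}$$

Next take $L=\lceil7\gamma\rceil\le8\gamma$. Since $8^{3/2}<23$, we have $\varepsilon L^{3/2}\le1/2$. By Lemma 3.5, the number of blocks that have length $L$ and are not heavy is at least

$$\frac TL-1-\frac{24(E_0+\gamma^2T)}{L^3}\ge\frac T{16\gamma}-1-E_0.\tag{18}$$

Let $\{b+1,\dots,b+L\}$ be such a block. Lemma 3.2.ii gives $y_t\le L^{3/2}$ on it, so $\theta_t=1$ and $\eta_t\ge1/2$ there. The single admissible trajectory $x^{(b+L)}$ in (12) then has norm $y_t$ throughout the block. The block is not heavy, so the energy of $y$ on it is at most $L^3$. By (16) and $L\ge7$,

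$$\sum_{t=b+2}^{b+L}\frac{\eta_{t-1}}{y_t}\ge\frac12\Big(\frac{L-1}L\Big)^{3/2}\ge\frac38.$$

Summing over these blocks gives

$$\sum_{t=1}^T\frac{\eta_{t-1}}{y_t}\ge\frac{3T}{128\gamma}-1-E_0.\tag{19}$$

For $\varepsilon=\gamma^{-9/4}/512$ we have $72\varepsilon^{4/3}\gamma^2=9/(512\gamma)$. By (17) and (19), the right side of (13) is at most $-3T/(512\gamma)+O(\log T)$, uniformly in $\xi$. ∎

To show that $9/4$ is the correct exponent, we construct a loop in which returning to the origin is slow. For $\tau\ge2$ and $x=(a,b)\in\mathbb R^2$, put

$$g=\min\{a^+,\tau^{3/2}b^+\},\qquad\ell=a^+-g,\qquad h_\tau(x)=\Big(2g,\ -\big(1-\tfrac1\tau\big)b^--\frac\ell{\sqrt\tau}\Big).\tag{20}$$

This map is continuous, piecewise linear and homogeneous, and $\|h_\tau(x)\|\le3\|x\|$.

The first coordinate doubles as long as $b\ge\tau^{-3/2}a>0$. A small model error can maintain this condition forever, but a unit disturbance can maintain it only while $a\le\tau^{3/2}$. The shortfall $\ell$ then drives $b$ to a negative value of order $\tau$, which blocks further doubling for a time of order $\tau$. This suggests an average energy of order $\tau^3/\tau$, as the next lemma confirms.

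**Lemma 3.7.** For every $\tau\ge2$ and $R>0$ there is a constant $D$ with the following property. Every trajectory of $x_{t+1}=h_\tau(x_t)+w_t$ with $\|x_0\|\le R$ and $\|w_t\|\le1$ satisfies, for all $T$,

$$\|x_T\|\le D,\qquad\sum_{t=1}^T\|x_t\|^2\le D+400\tau^2T.$$

*Proof.* Write $a_t,b_t,g_t,\ell_t$ for the quantities in (20) along the trajectory. Terms $O(1)$ depend only on $\tau$ and $R$.

For $t\ge1$ we have $b_t\le1$, and so $g_t\le\tau^{3/2}$. Hence $-1\le a_t\le3\tau^{3/2}$ for $t\ge2$.

To bound $b_t$ from below, put $z_t=b_t^-+2a_t^+/\sqrt\tau$, and note that

$$b_{t+1}^-\le(1-1/\tau)b_t^-+a_t^+/\sqrt\tau+1.$$

Let $t\ge2$. If $b_t>0$, then $z_{t+1}\le3\tau+1+6\tau\le10\tau$. If $b_t\le0$, then $a_{t+1}\le1$, and $1-1/\tau\ge1/2$ gives $z_{t+1}\le(1-1/\tau)z_t+3$. In both cases

$$z_{t+1}\le\max\{10\tau,\ z_t-7\}.$$

So there is $t_1\ge2$, depending only on $\tau$ and $R$, such that $|b_t|\le10\tau$ for $t\ge t_1$. The earlier states are $O(1)$, which proves the first bound.

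For $t\ge t_1$, the equation for $b_{t+1}$ gives

$$\ell_t/\sqrt\tau\le b_{t+1}^--(1-1/\tau)b_t^-+1\le b_{t+1}^--b_t^-+11.$$

Sum this inequality and use $0\le\ell_t\le3\tau^{3/2}$ to obtain

$$\sum_{t=1}^T\ell_t^2\le33\tau^2T+O(1).$$

Finally, $a_t^+=g_t+\ell_t\le\frac12a_{t+1}^++\frac12(2\ell_t+1)$. By convexity,

$$(a_t^+)^2\le\tfrac12(a_{t+1}^+)^2+4\ell_t^2+1.$$

Summing gives $\sum_{t=1}^T(a_t^+)^2\le(264\tau^2+2)T+O(1)$. The terms $(a_t^-)^2$ and $b_t^2$ add at most $(1+100\tau^2)T+O(1)$, and $364\tau^2+3\le400\tau^2$. ∎

Consider the model error and the cone

$$\Delta^{(\tau)}=\begin{bmatrix}0&0\\2\tau^{-3/2}&0\end{bmatrix},\qquad\mathcal C=\{(a,b):a>0,\ b\ge\tau^{-3/2}a\}.$$

On $\mathcal C$ we have $g=a$ and $\ell=b^-=0$. Therefore

$$h_\tau(x)+\Delta^{(\tau)}x=(2a,\ 2\tau^{-3/2}a)\in\mathcal C\qquad\text{for }x\in\mathcal C.\tag{21}$$

**Theorem 3.8.** For each $\gamma\ge42$, problem (9) with $n=2$ has a periodic homogeneous policy of level $\gamma$ that is destabilized by a constant matrix of norm at most $9000\gamma^{-9/4}$. Each $\mu_t$ is continuous and piecewise linear, with $\|\mu_t(x)\|\le3\|x\|$. Hence the guaranteed margin of homogeneous loops is $\Theta(\gamma^{-9/4})$.

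*Proof.* Let $r=\lfloor\gamma/21\rfloor\ge2$, $\tau=r^{3/2}$ and $\sigma=1-1/(2r)$. Take $D$ from Lemma 3.7 with $R=2r+1$. Choose an integer $N$ so large that

$$D\sigma^{rN}\le1,\qquad D+4rD^2\le r^3N.$$

One period of the policy consists of $N$ steps with $\mu_t=h_\tau$, followed by $rN$ steps with $\mu_t(x)=\sigma x$.

Suppose that a period starts with $\|x\|\le2r+1$, as the first one does. Its first stage has energy at most $D+400r^3N$ and ends with $\|x\|\le D$. After $k$ steps of the second stage, $\|x\|\le D\sigma^k+2r$. So the second stage has energy at most $4rD^2+8r^3N$, and it ends with $\|x\|\le2r+1$. By induction, every period has energy at most $409r^3N$. Its length is $(r+1)N$, so the regret slope is at most $409r^2\le\gamma^2$.

Now add $\Delta^{(\tau)}$ and start in $\mathcal C$. In the first stage, (21) shows that the state stays in $\mathcal C$ and that $a$ doubles at each step. In the second stage, $(a,b)$ is mapped to $(\sigma a,\sigma b+2\tau^{-3/2}a)\in\mathcal C$. Each period thus multiplies $a$ by $(2\sigma^r)^N$, which exceeds $1$ by Bernoulli's inequality. Finally, $r\ge\gamma/42$ gives $\|\Delta^{(\tau)}\|=2r^{-9/4}\le9000\gamma^{-9/4}$. ∎

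**Remark 3.2.** The exponents do not depend on the absence of an input cost in (9). There $\|u_t\|\le\|x_{t+1}\|+1$, so passing to $c_t=\|x\|^2+\|u\|^2$ raises the level of each example by at most a constant factor. The Lipschitz constant of $h_\tau$ does grow with $\tau$, and we make no sharpness claim for homogeneous policies with a prescribed Lipschitz constant.

### 3.3 Time-Invariant Loops

We now complete the table. Part i below is a standard consequence of the small-gain theorem and is included for comparison.

**Theorem 3.9.** Consider time-invariant loops of level $\gamma$.

i. For linear loops, the guaranteed margin lies between $1/(\sqrt2\gamma)$ and $1/\gamma$.

ii. For homogeneous loops, it is at least $\gamma^{-3/2}/46$. If $\gamma\ge40$, it is at most $180\gamma^{-3/2}$.

*Proof.* i. By Theorem 3.3, the closed-loop matrix $F$ has spectral radius less than $1$. Let $H=\max_\omega\|(e^{i\omega}I-F)^{-1}\|$ be attained at $\omega$ and at a unit vector $v\in\mathbb C^n$. The real and imaginary parts of $e^{i\omega t}v$ are disturbances of norm at most $1$. The sum of the time-averaged energies of their trajectories tends to $H^2$, so $H^2\le2\gamma^2$.

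If $\varepsilon H<1$, the small-gain condition still holds for $e^{\alpha t}\xi_t$ when $\alpha>0$ is small. This gives (6). For the upper bound, take $u_t=(1-1/\gamma)x_t$ in (9) with $n=1$. Then $|x_t|\le\gamma$, and every $\Delta>1/\gamma$ destabilizes the policy.

ii. Let $L=\lceil7\gamma\rceil$. Suppose that an admissible trajectory has norm greater than $L^{3/2}$ at some time $s$. By time invariance, it can be delayed to have that norm at any later time. Then, for every $T$, at most $s$ blocks are not heavy. This contradicts (18) for large $T$.

By Lemma 3.2.ii, it follows that $y_t\le L^{3/2}$ for all $t$. For $\varepsilon=\gamma^{-3/2}/46$, all the $\log^+$ terms in (13) therefore vanish, and (19) gives (6).

For the upper bound, take $\mu_t=h_\tau$ in (9), with $\tau=\gamma/20$. By Lemma 3.7 the loop has level $\gamma$. By (21) it is destabilized by $\Delta^{(\tau)}$, whose norm is $2\tau^{-3/2}\le180\gamma^{-3/2}$. ∎

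## 4. Numerical Example

We evaluate the formulas for the periodic policy of Theorem 3.4, with $\gamma=\sqrt3\,r$. The table compares the destabilizing error $\Delta_\gamma$ with the error that Theorem 3.3 certifies for every linear loop of that level. The last column is the guarantee $1/(\sqrt2\gamma)$ for linear time-invariant loops.

| $r$ | Period | Certified error | Destabilizing error | Time-invariant guarantee |
|---|---|---|---|---|
| $10^2$ | $52$ | $1.05\times10^{-3}$ | $1.65\times10^{-3}$ | $4.08\times10^{-3}$ |
| $10^3$ | $502$ | $4.42\times10^{-5}$ | $5.22\times10^{-5}$ | $4.08\times10^{-4}$ |
| $10^4$ | $5002$ | $1.56\times10^{-6}$ | $1.65\times10^{-6}$ | $4.08\times10^{-5}$ |

The ratios of destabilizing to certified error are $1.58$, $1.18$ and $1.06$. In the last row, the periodic policy is destabilized by an error about $25$ times smaller than the margin guaranteed to a time-invariant linear policy with the same regret slope.

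## 5. Conclusions

Suppose that the costs dominate a multiple of the squared state norm and that the benchmark cost grows at most linearly. Linear regret of a linear or homogeneous state feedback then gives an explicit margin against model errors bounded by the current state. This holds even when all induced $\ell_p$ gains are infinite and the regret bound itself does not survive the error. We determined the order of the guaranteed margin for four classes of loops, and its leading constant for linear time-varying loops.

The leading constants for homogeneous loops remain open. Example 3.1 shows that unbounded memory can remove the margin altogether, and it would be useful to know how the margin depends on the length of a finite memory.
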